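# The Communication Cost of Unobserved Contexts in Federated Heterogeneous Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ agents that face different $K$-armed linear bandits in dimension $d$ and exchange messages with a server for $T$ rounds. Contexts come from a common set of size $N$, and each agent knows only its own context distribution. The algorithm of Lin and Moothedath for this problem sends $O(Md^2K\log T)$ scalars. We prove that, with many agents and a long horizon, regret $\tilde O(\sqrt{dKMT})$ takes $\Theta(M\min\{N,dK\})$ scalars of $\Theta(\log T)$ bits each. When $N\ge K$, any algorithm that sends a small constant fraction of this amount has regret $\Omega(M\sqrt{KT})$, which is the rate without communication. This holds for any number of rounds of interaction, even if the server knows the reward parameters. If every agent instead has an exact context from the same set, then $O((M+dK)\log\log T)$ scalars suffice. Hiding the contexts thus turns the sum $M+dK$ into the product $M\cdot dK$.

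## I. Introduction

Federated bandits model services that make repeated decisions for many different users. Users prefer different actions, but their rewards depend on common parameters, so the agents that serve them can learn from one another. With $M$ agents, $K$ arms and one $d$-dimensional parameter per arm, collaboration lowers the total regret from order $M\sqrt{KT}$ to $\tilde O(\sqrt{dKMT})$ [2].

Lin and Moothedath [1] studied the case in which each agent knows only a distribution over its context, as when a household shares one account. For their algorithm, Fed-PECD, they state a communication cost of $O(Md^2K\log T)$ scalars. This equals the bound in [2] for exact contexts, which suggests that hiding the contexts costs no communication.

Our aim is to find the optimal cost, and we show that the two settings are far apart. An exact context can be reported by its index. A context distribution has up to $\min\{N,dK\}$ relevant degrees of freedom, and every algorithm must pay for a constant fraction of them at high precision. This does not follow from counting what an agent must learn, since its best arm takes only $\log_2K$ bits to name. The difficulty is that the best arm depends jointly on the parameters and on the private distribution, so no single party can name it.

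The contributions are as follows.

- We prove a lower bound of $\Omega(M\min\{N,dK\})$ scalars of $\Theta(\log T)$ bits (Theorem 1). It also gives an $\Omega(MdK)$ bound in the model of [2].
- The main tool is a two-party bound. Finding the one shifted inner product among $k$ pairs of real vectors costs, up to a constant factor, as much as sending all the vectors (Lemma 3).
- We give an algorithm with matching cost, which needs only $O((M+dK)\log\log T)$ scalars when contexts are exact (Theorem 5). For $N\ge dK$, the communication bound of [1] can therefore be improved by a factor of order $d\log T$, and no further (Corollary 6).

Section II reviews earlier work and Section III defines the model. Section IV proves the lower bound, Section V presents the algorithm, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Related Work

Bandits with context distributions were introduced by Kirschner and Krause [3]. Huang et al. [2] introduced the heterogeneous federated model and the multi-agent G-optimal design, and [1] combines the two settings. These papers do not prove communication lower bounds.

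Wang et al. [4] showed that $\Omega(M)$ communication is needed to improve on isolated agents in multi-armed bandits. Amani et al. [5] proved a bound of $\Omega(Md)$ bits for linear bandits with random, observed action sets. Salgia and Zhao [6] proved a bound of $\Omega(d\log T)$ bits per channel when the action set is the unit ball. In [5] and [6] the optimal policy of an agent has a long description, whereas here it is a single arm. To our knowledge, Theorem 1 is the first lower bound in which the numbers of agents, dimensions, arms and bits of precision all multiply.

The closest work to our two-party bound is that of Ghadiri et al. [7], who analyze a high-precision inner product problem through the spherical Radon transform. Their resulting $\Omega(sdL)$ bound for $s$ machines with $L$-bit inputs assumes $O(L/\log L)$ rounds unless $d$ is constant. Lemma 3 places no limit on rounds and treats a search among many pairs.

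The proof uses several known ideas. Storing an inner product in an extra coordinate and applying Fourier analysis follows Hatami, Hosseini and Lovett [8]. The decomposition across arms is the direct sum argument of information complexity [9], [10]. Passing from a discrepancy estimate to an information bound is in the spirit of Braverman and Weinstein [11]. Our algorithm combines the design of [2] with matrix sparsification [12] and the phase lengths of [13].

## III. Notations and Problem Formulation

### A. Notations

We write $[n]=\{1,\dots,n\}$ and $\|z\|_V=\sqrt{z^\top Vz}$. The pseudo-inverse of $V$ is $V^\dagger$, and $e_j$ is the $j$-th standard basis vector. Logarithms are natural unless a base is shown, and $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information. The *average* of a function on a box is its mean under the uniform probability measure. The symbols $\kappa_0,\kappa_1,\dots$ denote positive absolute constants.

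### B. Problem Formulation

The context set $\mathcal C$ has $N$ elements. The features $\phi_{a,c}\in\mathbb R^d$, for $a\in[K]$ and $c\in\mathcal C$, are known to everyone. An *instance* consists of unknown parameters $\theta_1,\dots,\theta_K\in\mathbb R^d$ and distributions $\mu_1,\dots,\mu_M$ on $\mathcal C$. Only agent $i$ knows $\mu_i$. We say that contexts are *exact* if every $\mu_i$ is a point mass. Throughout,
$$D=\min\{N,dK\}.$$

In round $t$, agent $i$ pulls an arm $a_{i,t}$. A context $c_{i,t}\sim\mu_i$ is drawn independently and is not shown. The agent receives
$$y_{i,t}=\langle\theta_{a_{i,t}},\phi_{a_{i,t},c_{i,t}}\rangle+\eta_{i,t}.$$
Let $\psi_{a,i}=\mathbb E_{c\sim\mu_i}[\phi_{a,c}]$ and $r_{a,i}=\langle\theta_a,\psi_{a,i}\rangle$. The regret is
$$R(T)=\sum_{i=1}^M\sum_{t=1}^T\Big(\max_a r_{a,i}-r_{a_{i,t},i}\Big).$$

The context in [1] carries no time index, but Fed-PECD relies on rewards being unbiased observations of $r_{a,i}$. We therefore redraw contexts in each round, as in [3]. Remark 1 covers contexts that stay fixed. We use no theorem from [1].

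**Assumption 1.** For all $a$ and $c$, $\|\theta_a\|_2\le1$ and $\|\phi_{a,c}\|_2\le1$.

**Assumption 2.** The variables $\eta_{i,t}$ are centered, 1-subgaussian, and independent of each other and of the contexts.

Each agent has its own link to the server. As in [1], [2], the cost $C(T)$ is the total number of scalars sent over all links, so a message to every agent counts $M$ times. A lower bound requires finite precision, and we take a scalar to be an element of $[T^4]$.

Before each round there are $T^2$ communication slots. In each slot, either end of a link may send one scalar or stay silent. Silence is free and may carry information. Larger fixed powers of $T$ would change only the constants. The parties may share a random seed and have unlimited computing power.

## IV. The Hard Instances and Lower Bound

### A. Construction

Suppose that $d\ge10$, $K\ge2$, $N\ge20$ and $T\ge\kappa_1D^{25}$, where $\kappa_1$ is sufficiently large. The construction uses $k$ arms and $m$ coordinates, where
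$$k=\min\{K,\lfloor N/10\rfloor\},\qquad m=\min\{d,\lfloor N/k\rfloor\},\qquad n=m-2.$$
Considering the cases $k=K$ and $k<K$ separately gives
$$k\ge2,\qquad n\ge8,\qquad D/2\le km\le D,\qquad k\ge\min\{N,K\}/20.\tag{1}$$
Set
$$\beta=\tfrac1{20}T^{-1/4},\qquad h=2m^2k^{3/2}T^{-1/4},\qquad\sigma=\tfrac15m^2kT^{-1/4},\qquad\Delta=\tfrac1{10}\sqrt{k/T}.$$
The condition on $T$ ensures that $h,\sigma\le1$ and $\Delta\le\beta$.

*Features.* Label $k(n+1)$ of the contexts by pairs $(a,j)\in[k]\times[n+1]$, and label one more by $0$. This is possible because $k(n+1)+1\le km\le N$. Put $\phi_{a,(a,j)}=\frac12(e_m+e_j)$, and put $\phi_{a,c}=\frac12e_m$ in all other cases. All features and all mean features have norm in $[\frac12,1]$, so the ratio $L/\ell$ in [1] is at most 2.

*Parameters.* Draw $X_1,\dots,X_k$ independently and uniformly from $[0,1]^n$. Put
$$\theta_a=2\beta\,(-X_a/m,\ 1,\ 0,\dots,0)\quad\text{for }a\le k,\qquad\theta_a=0\quad\text{for }a>k.$$
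Then $\|\theta_a\|_2\le1$ and $|\langle\theta_a,\phi_{a,c}\rangle|\le\beta$ for all $a$ and $c$.

*Context distributions.* For each agent $i$, let $A_i=0$ with probability $\frac12$, and otherwise let $A_i$ be uniform on $[k]$. For $a\in[k]$, draw $Y_{a,i}$ uniformly from $[0,1]^n$ and $W_{a,i}$ uniformly from $[0,1]$. All these draws are independent. Define
$$Z_{a,i}=\langle X_a,Y_{a,i}\rangle+h\mathbf 1\{a=A_i\}+\sigma W_{a,i}\in[0,m].$$
Let
$$\mu_i(a,j)=\frac{(Y_{a,i})_j}{km}\quad(j\le n),\qquad\mu_i(a,n+1)=\frac{Z_{a,i}}{km^2}.$$
These masses sum to less than 1, and the remainder goes to context $0$. For $a\le k$ we obtain
$$r_{a,i}=\frac{\beta}{km^2}\big(Z_{a,i}-\langle X_a,Y_{a,i}\rangle\big)=\Delta\mathbf 1\{a=A_i\}+\frac{W_{a,i}}{100\sqrt T}.\tag{2}$$
For $a>k$ we have $r_{a,i}=0$. When $A_i\ne0$, the best arm of agent $i$ is thus the one whose stored inner product is shifted by $h$.

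**Theorem 1.** *Let $d\ge10$, $K\ge2$, $N\ge20$, $M\ge1$ and $T\ge\kappa_1D^{25}$. Take the features above and standard Gaussian noise. If an algorithm satisfies $\mathbb E[C(T)]\le\kappa_0MD$ on every instance, then on some instance*
$$\mathbb E[R(T)]\ge10^{-4}M\sqrt{\min\{N,K\}\,T}.$$
*This remains true if the server is given $\theta_1,\dots,\theta_K$.*

Agents that never communicate can achieve regret $O(M\sqrt{KT})$ [14, Ch. 9]. For $N\ge K$, communication below the threshold therefore improves the worst-case regret by at most a constant factor.

### B. Communication Analysis

We state three lemmas and then prove the theorem. Let $\mathcal X=[0,1]^n$ and $\mathcal U=[0,1]^n\times[0,m]$. For $\epsilon\in\{0,h\}$, let $\nu_\epsilon$ be the law of $(X,U)$, where
$$U=(Y,\ \langle X,Y\rangle+\epsilon+\sigma W)$$
and $X,Y,W$ are independent and uniform as above. The first lemma shows that a product of two functions can detect the shift only if one of them is very concentrated.

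**Lemma 2.** *Let $F:\mathcal X\to[0,\Lambda]$ and $G:\mathcal U\to[0,\Lambda]$ have averages at most 1. Then*
$$\big|\mathbb E_{\nu_0}[F(X)G(U)]-\mathbb E_{\nu_h}[F(X)G(U)]\big|\le4\pi mh\,\Lambda^{4/n}.$$

The proof is in Appendix A.

Now take $k$ independent pairs $(X_a,U_a)$, and write $\mathbf X=(X_a)_a$ and $\mathbf U=(U_a)_a$. Under $Q_0$, every pair has law $\nu_0$. Under $Q_a$, pair $a$ has law $\nu_h$ and the others have law $\nu_0$.

**Lemma 3.** *Let $\mathcal S$ be a finite set. Let $\Pi\in\mathcal S\cup\{\bot\}$ be drawn from a conditional law given $(\mathbf X,\mathbf U)$ that is the same under $Q_0,\dots,Q_k$. Suppose that for each $s\in\mathcal S$,*
$$\Pr(\Pi=s\mid\mathbf X,\mathbf U)=\Phi_s(\mathbf X)\Psi_s(\mathbf U),\tag{3}$$
*where $\Phi_s$ and $\Psi_s$ take values in $[0,1]$. Then for all $\mathcal S_1,\dots,\mathcal S_k\subseteq\mathcal S$ and all $\tau>0$,*
$$\frac1k\sum_{a=1}^k\big[Q_0(\Pi\in\mathcal S_a)-Q_a(\Pi\in\mathcal S_a)\big]\le\frac1{100}+\frac{2\log(|\mathcal S|+1)}{k\tau}+4\pi mh\Big(\frac{300\,me^\tau}{\sigma}\Big)^{4/n}.$$

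The proof is in Appendix B.

With hidden contexts, a reward is a mixture of Gaussians, and its shape could reveal more than its mean. The choice of $\beta$ makes this effect negligible. Fix an agent $i$. For $a\in\{0,\dots,k\}$, let $P_a$ be the joint law of the instance, actions, rewards and messages given $A_i=a$. Define $P'_a$ in the same way, except that each reward of agent $i$ from an arm $b$ is drawn independently from $\mathcal N(\Delta\mathbf 1\{b=a\},1)$.

**Lemma 4.** *For each $a\in\{0,\dots,k\}$, the total variation distance between $P_a$ and $P'_a$ is at most $0.01$.*

The proof is in Appendix C.

*Proof of Theorem 1:* Take $\kappa_0=10^{-8}$ and draw the instance as in Section IV-A. Let $C_i$ be the number of scalars sent on link $i$. Since $\Pr(A_i=0)=\frac12$,
$$\sum_i\mathbb E[C_i\mid A_i=0]\le2\kappa_0MD.$$
At least $M/2$ agents therefore have $\mathbb E[C_i\mid A_i=0]\le4\kappa_0D$. Fix such an agent $i$, and set $B=400\kappa_0D$ and $T_0=3T/(2k)$. For $a\in[k]$, define
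$$E_a=\{C_i\le B,\text{ and agent }i\text{ pulls arm }a\text{ at most }T_0\text{ times}\}.$$

*Step 1: reduction to two parties.* Put $U_a=(Y_{a,i},Z_{a,i})$. Given $A_i=a$, the pair $(\mathbf X,\mathbf U)$ has law $Q_a$. Extend $Q_a$ to the whole run by replacing all rewards of agent $i$ with independent $\mathcal N(0,1)$ variables. In particular, $Q_0=P'_0$.

The *record* of link $i$ is the list of triples (slot, direction, scalar) sent on it. At most $(2T^7+1)^B\le T^{8B}$ records have length at most $B$. If $C_i\le B$, let $\Pi$ consist of the record and the set of arms in $[k]$ that agent $i$ pulls at most $T_0$ times. Otherwise let $\Pi=\bot$. The set $\mathcal S$ of values other than $\bot$ satisfies
$$\log(|\mathcal S|+1)\le8B\log T+2k,\tag{4}$$
and each $E_a$ has the form $\{\Pi\in\mathcal S_a\}$.

Fix the shared seed. The behavior of agent $i$ is a function of $\mathbf U$, the messages it receives, and its own randomness, which now includes its rewards. The behavior of the rest of the system is a function of $\mathbf X$, the messages from agent $i$, and independent randomness. That randomness includes the variables $A_j,Y_{a,j},W_{a,j}$ for $j\ne i$, and those that generate the other agents' contexts and noise. This description also covers a server that knows the parameters.

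A given record occurs exactly when each side, on receiving the other side's part of it, produces its own part, including its silences. Given the record, the set of arms in $\Pi$ is determined by the side of agent $i$. Hence (3) holds, with functions that do not depend on $A_i$.

*Step 2: the messages do not locate the best arm.* Apply Lemma 3 with $\tau=\frac n{200}\log T$ and average over the seed. This gives
$$\frac1k\sum_{a=1}^k[Q_0(E_a)-Q_a(E_a)]\le\frac1{100}+\frac{3200B}{nk}+\frac{100}{\log T}+8\pi m^3k^{3/2}T^{-1/4}\Big(\frac{1500\,T^{1/4}}{km}\Big)^{1/2}T^{1/50}\tag{5}$$
$$\le0.042+\frac{100}{\log T}+1000\,D^{5/2}T^{-1/10}\le0.1.\tag{6}$$
Eq. (5) uses (4), $n\ge8$, and $300m/\sigma=1500\,T^{1/4}/(km)\ge1$. Eq. (6) uses $B\le800\kappa_0km$, $m/n\le5/4$, $km\le D$, and $T\ge\kappa_1D^{25}$ with $\kappa_1$ large.

Markov's inequality gives $P_0(C_i\le B)\ge0.99$, so $Q_0(C_i\le B)\ge0.98$ by Lemma 4. In every run, fewer than $2k/3$ arms are pulled more than $T_0$ times. Thus $\frac1k\sum_aQ_0(E_a)\ge0.32$, and (6) yields
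$$\frac1k\sum_{a=1}^kQ_a(E_a)\ge0.22.\tag{7}$$

*Step 3: the rewards do not locate it either.* Generate in advance the sequence of rewards that agent $i$ will receive from each arm. The laws $Q_a$ and $P'_a$ differ only in the sequence for arm $a$. The event $E_a$ depends on that sequence only through its first $\lfloor T_0\rfloor$ entries. Pinsker's inequality therefore gives
$$|P'_a(E_a)-Q_a(E_a)|\le\tfrac12\Delta\sqrt{T_0}<0.07.$$
Together with (7) and Lemma 4, this shows that $\frac1k\sum_aP_a(E_a)\ge0.14$.

*Step 4: the regret.* If $A_i=a$ and $E_a$ occurs, agent $i$ pulls other arms at least $T-T_0\ge T/4$ times. By (2), each such pull costs at least $0.9\Delta$. Regret is nonnegative, and the argument applies to at least $M/2$ agents. Averaging over instances,
$$\mathbb E[R(T)]\ge\frac M2\cdot\frac12\cdot0.14\cdot\frac T4\cdot0.9\Delta\ge7\cdot10^{-4}M\sqrt{kT}.$$
Some instance attains at least this average. The last inequality in (1) completes the proof. ∎

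**Remark 1 (fixed contexts).** Take $N=dK$ in the construction, and give agent $i$ the fixed private features $\psi_{a,i}$, with rewards $r_{a,i}+\eta_{i,t}$. The proof is unchanged, since the variable $\zeta$ in Appendix C simply becomes constant. So the bound of $\Omega(MdK)$ scalars holds in the model of [2]. These features can be viewed as point masses on an infinite context set, so the bound also holds in the model of [1] when contexts are never redrawn.

**Remark 2 (bits).** Suppose that an algorithm sends single bits and does not signal through timing. That is, the seed and the bit string carried by a link determine its record. At most $2^{B\log T+1}$ records then contain at most $B\log T$ bits, so (4) still holds. Theorem 1 therefore applies to every such algorithm that sends at most $\kappa_0MD\log T$ bits in expectation.

## V. A Matching Algorithm and Guarantee

### A. Phased Elimination with a Sparse Design

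Assume that $K\ge2$ and $T\ge2MdK$. Each agent describes its mean features once. The server then keeps all active arm sets itself and requests only $O(M+dK)$ reward averages per phase. Set
$$f_0=\frac{dK}M,\qquad f_p=\sqrt{Tf_{p-1}},\qquad H=\lceil\log_2\log_2(MT)\rceil,\qquad\alpha=1+4\sqrt{\log T}.$$
To send a number in an interval, a party rounds it to the nearest of $T^4$ equally spaced points spanning that interval.

**Algorithm 1: agent $i$**

1. If $dK\le N$, send all coordinates of $\psi_{1,i},\dots,\psi_{K,i}$, as numbers in $[-1,1]$. Otherwise send the $N$ masses of $\mu_i$. If contexts are known to be exact and $N\le T^4$, send only the index of the context.
2. In phase $p=1,2,\dots$, receive a list of pairs $(a,f_{a,i})$ and one default arm.
3. Pull each listed arm $a$ exactly $f_{a,i}$ times. Then pull the default arm until the phase has lasted $\lfloor2f_p\rfloor+K$ rounds.
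4. For each listed arm, clip the average of its $f_{a,i}$ rewards to $[-T,T]$ and send the rounded value $\tilde y_{a,i}$.

**Algorithm 2: central server**

1. From the initial messages, compute approximations $v_{a,i}$ of $\psi_{a,i}$. Set $\mathcal A_i^1=[K]$.
2. In phase $p$, compute the weights $w_{a,i}$ of Lemma 7 for the sets $\mathcal A_i^p$, and put $f_{a,i}=\lceil f_pw_{a,i}\rceil$. Send agent $i$ the pairs with $f_{a,i}>0$ and any default arm from $\mathcal A_i^p$.
3. At the end of the phase, compute, for $a\in\mathcal A_i^p$,
$$V_a=\sum_jf_{a,j}v_{a,j}v_{a,j}^\top,\qquad\hat r_{a,i}=v_{a,i}^\top V_a^\dagger\sum_jf_{a,j}\tilde y_{a,j}v_{a,j},\qquad u_{a,i}=\alpha\|v_{a,i}\|_{V_a^\dagger}+T^{-3}.$$
4. Set $\mathcal A_i^{p+1}=\{a\in\mathcal A_i^p:\ \hat r_{a,i}+u_{a,i}\ge\max_{b\in\mathcal A_i^p}(\hat r_{b,i}-u_{b,i})\}$.

All parties stop after round $T$. The initial rounding gives $\|v_{a,i}-\psi_{a,i}\|_2\le2dKT^{-4}\le T^{-3}$. The first message discloses more than in Fed-PECD, whose agents send only scalar multiples of the vectors $\psi_{a,i}$. Theorem 1 holds whatever is disclosed.

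**Theorem 5.** *Let $K\ge2$ and $T\ge2MdK$. For every feature map and instance, Algorithms 1 and 2 satisfy*
$$\mathbb E[R(T)]\le\kappa_2H\sqrt{dKMT\log T}\tag{8}$$
*and $C(T)\le MD+O((M+dK)H)$. If contexts are known to be exact and $N\le T^4$, then $C(T)=O((M+dK)H)$.*

For a given feature map, consider the least worst-case expected cost among algorithms that satisfy (8) on all instances. Call the maximum of this quantity over feature maps the *required cost*.

**Corollary 6.** *Let $d,K,N,M,T$ satisfy the conditions of Theorems 1 and 5. Suppose that $D\ge H$ and $M\min\{N,K\}\ge\kappa_3dKH^2\log T$. Then the required cost is*
$$\Theta\big(M\min\{N,dK\}\big)\ \text{scalars}.$$
*If in addition $N=dK\le M$, the cost per agent is $\Theta(dK)$ with hidden contexts and $O(\log\log T)$ with exact contexts.*

*Proof:* For large $\kappa_3$, the right side of (8) is smaller than the regret in Theorem 1. This gives the lower bound. The assumptions also give $(M+dK)H=O(MD)$, so Theorem 5 gives the upper bounds. ∎

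If all agents are known to have the same distribution, only one of them needs to send the initial message, and the cost is again $O((M+dK)H)$. On a context set of size $dK$, the product $MdK$ therefore needs both heterogeneous agents and hidden contexts. This is the combination studied in [1].

### B. Regret Analysis

For weights $w$, write $\Sigma_a(w)=\sum_iw_{a,i}v_{a,i}v_{a,i}^\top$.

**Lemma 7.** *For any nonempty sets $\mathcal A_i\subseteq[K]$, there are weights $w_{a,i}\ge0$, equal to zero when $a\notin\mathcal A_i$, with the following properties.*

1. *At most $O(M+dK)$ weights are nonzero, and $\sum_aw_{a,i}\le2$ for every $i$.*
2. *The vector $v_{a,i}$ lies in the range of $\Sigma_a(w)$ whenever $a\in\mathcal A_i$.*
3. $\sum_i\max_{a\in\mathcal A_i}\|v_{a,i}\|^2_{\Sigma_a(w)^\dagger}\le dK$.

The proof is in Appendix D. By the first property, the requested pulls fit within the phase.

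**Lemma 8.** *With probability $1-O(T^{-2})$, we have $|\hat r_{a,i}-r_{a,i}|\le u_{a,i}$ for every completed phase $p$, every agent $i$, and every $a\in\mathcal A_i^p$.*

The proof is in Appendix E.

*Proof of Theorem 5:* We have $f_p=T(f_0/T)^{2^{-p}}$. Hence $K\le f_1\le f_2\le\dots\le T$ and $f_H\ge T/2$. There are thus at most $H$ phases, and phase $p$ lasts at most $3f_p$ rounds. Each phase costs $O(M+dK)$ scalars by Lemma 7. The initial messages cost $MD$ scalars, or $M$ with exact contexts. This proves the communication bounds.

The regret in phase 1 is at most $6Mf_1=6\sqrt{dKMT}$. On the event of Lemma 8, no optimal arm is eliminated. Every arm in $\mathcal A_i^{p+1}$ then has gap at most $4\max_{a\in\mathcal A_i^p}u_{a,i}$, where the widths are those of phase $p$. The regret in phase $p+1$ is therefore at most
$$12f_{p+1}\sum_i\max_{a\in\mathcal A_i^p}u_{a,i}\le12f_{p+1}\Big(\alpha\sqrt{\frac{MdK}{f_p}}+MT^{-3}\Big)\le12\alpha\sqrt{dKMT}+12.\tag{9}$$
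The first inequality in (9) uses Cauchy–Schwarz, Lemma 7, and the fact that $V_a\succeq f_p\Sigma_a(w)$ with equal ranges. The second uses $f_{p+1}=\sqrt{Tf_p}\le T$. The complement of the event contributes $O(T^{-2})\cdot2MT=O(1)$ to the expected regret. Summing over phases gives (8). ∎

## VI. Conclusion

We determined, up to a constant factor, the communication needed for regret $\tilde O(\sqrt{dKMT})$ in federated heterogeneous bandits with unobserved contexts. In the range of Corollary 6 it is $\Theta(M\min\{N,dK\})$ scalars, which is the cost of uploading every agent's distribution or mean features. Exact contexts from the same set can be far cheaper.

The lower bound assumes $d\ge10$ and a horizon polynomial in $\min\{N,dK\}$, and we have not optimized its exponent or constants. It charges a broadcast once per link, as [1] does, and does not cover networks in which broadcasts are free.

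## References

[1] J. Lin and S. Moothedath, "Federated learning for heterogeneous bandits with unobserved contexts," arXiv:2303.17043, 2023.

[2] R. Huang, W. Wu, J. Yang, and C. Shen, "Federated linear contextual bandits," *NeurIPS*, 2021.

[3] J. Kirschner and A. Krause, "Stochastic bandits with context distributions," *NeurIPS*, 2019.

[4] Y. Wang, J. Hu, X. Chen, and L. Wang, "Distributed bandit learning: Near-optimal regret with efficient communication," *ICLR*, 2020.

[5] S. Amani, T. Lattimore, A. György, and L. F. Yang, "Distributed contextual linear bandits with minimax optimal communication cost," *ICML*, 2023.

[6] S. Salgia and Q. Zhao, "Distributed linear bandits under communication constraints," *ICML*, 2023.

[7] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024.

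[8] H. Hatami, K. Hosseini, and S. Lovett, "Sign rank vs discrepancy," *Computational Complexity Conference*, 2020.

[9] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *Journal of Computer and System Sciences*, vol. 68, no. 4, 2004.

[10] B. Barak, M. Braverman, X. Chen, and A. Rao, "How to compress interactive communication," *STOC*, 2010.

[11] M. Braverman and O. Weinstein, "A discrepancy lower bound for information complexity," *APPROX-RANDOM*, 2012.

[12] M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato, "Sparse sums of positive semidefinite matrices," *ACM Transactions on Algorithms*, vol. 12, no. 1, 2016.

[13] N. Cesa-Bianchi, O. Dekel, and O. Shamir, "Online learning with switching costs and other adaptive adversaries," *NeurIPS*, 2013.

[14] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

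## Appendix

### A. Proof of Lemma 2

Extend $F$ and $G_z=G(\cdot,z)$ by zero to $\mathbb R^n$, and take all norms with respect to Lebesgue measure. The hypotheses and Cauchy–Schwarz give
$$\|F\|_1\le1,\qquad\|F\|_2\le\sqrt\Lambda,\qquad\int_0^m\|G_z\|_1\,dz\le m,\qquad\int_0^m\|G_z\|_2\,dz\le m\sqrt\Lambda.\tag{10}$$

Let $\rho_z$ be the image of the measure $F(x)G_z(y)\,dx\,dy$ under $(x,y)\mapsto\langle x,y\rangle$. Its Fourier transform is
$$\hat\rho_z(\xi)=\iint F(x)G_z(y)e^{-2\pi\mathrm i\xi\langle x,y\rangle}\,dx\,dy=\int G_z(y)\hat F(\xi y)\,dy.$$
By Plancherel's theorem, the function $y\mapsto\hat F(\xi y)$ has $L^2$ norm $|\xi|^{-n/2}\|F\|_2$. Therefore
$$|\hat\rho_z(\xi)|\le\min\big\{\|F\|_1\|G_z\|_1,\ |\xi|^{-n/2}\|F\|_2\|G_z\|_2\big\}.\tag{11}$$
Since $n\ge8$, $\hat\rho_z$ is integrable. So $\rho_z$ has a continuous density, which we also denote by $\rho_z$. Fourier inversion gives
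$$\sup_v|\rho_z(v)-\rho_z(v-h)|\le2\pi h\int_{\mathbb R}|\xi|\,|\hat\rho_z(\xi)|\,d\xi.\tag{12}$$

The Lebesgue density of $\nu_\epsilon$ on $\mathcal X\times\mathcal U$ is $\sigma^{-1}\mathbf 1\{0\le z-\epsilon-\langle x,y\rangle\le\sigma\}$. Hence
$$\mathbb E_{\nu_\epsilon}[FG]=\int_0^m\int_0^1\rho_z(z-\epsilon-\sigma w)\,dw\,dz.$$
Combining this identity with (10)–(12), we get
$$\big|\mathbb E_{\nu_0}[FG]-\mathbb E_{\nu_h}[FG]\big|\le2\pi mh\int_{\mathbb R}|\xi|\min\{1,\Lambda|\xi|^{-n/2}\}\,d\xi=2\pi mh\,\Lambda^{4/n}\Big(1+\frac4{n-4}\Big).$$
The integral is evaluated by splitting it at $|\xi|=\Lambda^{2/n}$. The last factor is at most 2 because $n\ge8$. ∎

### B. Proof of Lemma 3

*Dividing the information among the pairs.* Let $J_a=(X_{<a},U_{>a})$. Under $Q_0$,
$$\log(|\mathcal S|+1)\ge I(\mathbf X;\Pi\mid\mathbf U)=\sum_aI(X_a;\Pi\mid U_{<a},U_a,J_a)\ge\sum_aI(X_a;\Pi\mid U_a,J_a).\tag{13}$$
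The equality is the chain rule. The last inequality holds because $X_a$ and $U_{<a}$ are independent given $(U_a,J_a)$. Expanding $I(\mathbf U;\Pi\mid\mathbf X)$ in the reverse order gives, in the same way,
$$\log(|\mathcal S|+1)\ge\sum_aI(U_a;\Pi\mid X_a,J_a).\tag{14}$$

*Reduction to one pair.* Fix $a$. The variable $J_a$ is independent of $(X_a,U_a)$ and has the same law under $Q_0$ and $Q_a$. We condition on its value until the last step of the proof.

Given $J_a$, the three variables $X_{>a}$, $U_{<a}$ and $(X_a,U_a)$ are independent. Averaging (3) over the first two therefore preserves the product form. Write $P(s\mid x,u)$ for the resulting conditional law of $\Pi$ given $(X_a,U_a)=(x,u)$. It is the same under $Q_0$ and $Q_a$.

Let $\omega_s$ be the average of $P(s\mid x,u)$ on $\mathcal X\times\mathcal U$, so that $\sum_{s\in\mathcal S}\omega_s\le1$. Values with $\omega_s=0$ have probability zero under both laws, and we discard them. For the remaining $s\in\mathcal S$,
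$$P(s\mid x,u)=\omega_sF_s(x)G_s(u),\tag{15}$$
where $F_s$ and $G_s$ are nonnegative and have average 1.

*The factors are usually bounded.* With respect to the uniform probability measures, $\nu_0$ has density at most $m/\sigma$, and its first marginal has density 1. Let $g(u)$ be the density of its second marginal. By (15),
$$Q_0(s\mid U_a=u)\le\frac m{\sigma g(u)}\,\omega_sG_s(u),\qquad Q_0(s\mid X_a=x)\le\frac m\sigma\,\omega_sF_s(x).$$
Define
$$\ell_1=\log\frac{P(\Pi\mid X_a,U_a)}{Q_0(\Pi\mid U_a)},\qquad\ell_2=\log\frac{P(\Pi\mid X_a,U_a)}{Q_0(\Pi\mid X_a)}.$$
Almost surely under $Q_0$, on the event $\Pi\in\mathcal S$,
$$F_\Pi(X_a)\le\frac{me^{\ell_1}}{\sigma g(U_a)},\qquad G_\Pi(U_a)\le\frac{me^{\ell_2}}\sigma.\tag{16}$$

For $j=1,2$, we have $\mathbb E_{Q_0}[e^{-\ell_j}]\le1$. The nonnegative variable $\ell_j-1+e^{-\ell_j}$ thus has mean at most $\mathbb E_{Q_0}[\ell_j]$, and Markov's inequality gives
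$$Q_0(\ell_j>\tau+1)\le\mathbb E_{Q_0}[\ell_j]/\tau.$$
Also $Q_0(g(U_a)<1/100)\le1/100$. Put $\Lambda=300me^\tau/\sigma$. By (16), the $Q_0$-probability that $\Pi\in\mathcal S$ and $\max\{F_\Pi(X_a),G_\Pi(U_a)\}>\Lambda$ is at most
$$\delta_a=\frac1{100}+\frac{\mathbb E_{Q_0}[\ell_1+\ell_2]}\tau.$$

*Applying Lemma 2.* Let $\bar F_s=F_s\mathbf 1\{F_s\le\Lambda\}$ and $\bar G_s=G_s\mathbf 1\{G_s\le\Lambda\}$. Then
$$\begin{aligned}Q_0(\Pi\in\mathcal S_a)&\le\delta_a+\sum_{s\in\mathcal S_a}\omega_s\,\mathbb E_{\nu_0}[\bar F_s\bar G_s]\\&\le\delta_a+4\pi mh\Lambda^{4/n}+\sum_{s\in\mathcal S_a}\omega_s\,\mathbb E_{\nu_h}[\bar F_s\bar G_s]\\&\le\delta_a+4\pi mh\Lambda^{4/n}+Q_a(\Pi\in\mathcal S_a).\end{aligned}$$
The second line uses Lemma 2 and $\sum_s\omega_s\le1$. The third uses $\bar F_s\bar G_s\le F_sG_s$ and (15).

Now average over $J_a$. The means of $\ell_1$ and $\ell_2$ become $I(X_a;\Pi\mid U_a,J_a)$ and $I(U_a;\Pi\mid X_a,J_a)$. Averaging over $a$ and using (13) and (14) proves the lemma. ∎

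### C. Proof of Lemma 4

Condition on the instance and the past, and suppose that agent $i$ pulls arm $b$. Under $P_a$, its reward is $\zeta+\eta$, where $|\zeta|\le\beta$, $\mathbb E[\zeta]=r_{b,i}$, and $\eta\sim\mathcal N(0,1)$ is independent of $\zeta$. Under $P'_a$, the reward has law $\mathcal N(v,1)$, where $v=\Delta\mathbf 1\{b=a\}\in[0,\beta]$.

Let $\zeta'$ be an independent copy of $\zeta$. The Kullback–Leibler divergence from the first reward law to the second is at most their $\chi^2$ divergence, which equals
$$\mathbb E\big[e^{(\zeta-v)(\zeta'-v)}\big]-1\le(r_{b,i}-v)^2+16\beta^4\le\frac{2\cdot10^{-4}}T.$$
The first inequality uses $|\zeta-v|\le2\beta$ and $e^x\le1+x+x^2$ for $|x|\le1$. The second uses (2) and the value of $\beta$.

All other conditional laws agree under $P_a$ and $P'_a$. By the chain rule, their divergence is at most $2\cdot10^{-4}$. Pinsker's inequality gives the claim. ∎

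### D. Proof of Lemma 7

We first obtain the design of [2]. Let $L_a$ be the span of $\{v_{a,i}:a\in\mathcal A_i\}$. Choose probability vectors $(q_{a,i})_{a\in\mathcal A_i}$, one for each agent, to maximize
$$\prod_a\det\big(\Sigma_a(q)|_{L_a}\big),$$
where a determinant on the zero space is 1. The maximum exists by compactness. It is positive, because the uniform choice gives a positive value. Hence $\Sigma_a(q)$ has range $L_a$.

Take any arms $b_i\in\mathcal A_i$. The derivative of the logarithm of the objective, in the direction from $q$ toward the point masses at $(b_i)_i$, is
$$\sum_i\|v_{b_i,i}\|^2_{\Sigma_{b_i}(q)^\dagger}-\sum_a\dim L_a.$$
This is nonpositive at the maximum, so $q$ has properties 2 and 3.

We now use the following theorem from [12]. For positive semidefinite $r\times r$ matrices $B_j$ of any rank and any $\varepsilon\in(0,1)$, there are numbers $x_j\ge0$, of which $O(r/\varepsilon^2)$ are nonzero, such that
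$$\sum_jB_j\preceq\sum_jx_jB_j\preceq(1+\varepsilon)\sum_jB_j.$$
Apply it with $\varepsilon=\frac12$ and $r=dK+M$ to the block diagonal matrices
$$B_{a,i}=q_{a,i}\,\mathrm{diag}\big(e_ae_a^\top\otimes v_{a,i}v_{a,i}^\top,\ e_ie_i^\top\big),\qquad a\in\mathcal A_i,$$
and put $w_{a,i}=x_{a,i}q_{a,i}$.

The last $M$ diagonal entries give $\sum_aw_{a,i}\le\frac32$, so property 1 holds. The other blocks give $\Sigma_a(q)\preceq\Sigma_a(w)\preceq\frac32\Sigma_a(q)$. These matrices therefore have the same range, and $\Sigma_a(w)^\dagger\preceq\Sigma_a(q)^\dagger$. So $w$ inherits properties 2 and 3. ∎

### E. Proof of Lemma 8

Condition on the history before a phase, which fixes the counts $f_{a,j}$. By Hoeffding's lemma and Assumptions 1 and 2, the centered rewards are independent and subgaussian with variance proxy 2. In particular, a reported average is clipped with probability at most $2e^{-(T-1)^2/4}$.

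Let $\xi_{a,j}$ be the true reward average minus $r_{a,j}$. It has variance proxy $2/f_{a,j}$. If no clipping occurs, then
$$\tilde y_{a,j}=\langle\theta_a,v_{a,j}\rangle+\xi_{a,j}+b_{a,j},\qquad|b_{a,j}|\le3T^{-3},$$
where $b_{a,j}$ collects the two rounding errors.

Fix an active pair $(a,i)$ and put $z_j=v_{a,i}^\top V_a^\dagger v_{a,j}$. Since $v_{a,i}$ lies in the range of $V_a$,
$$\hat r_{a,i}-\langle\theta_a,v_{a,i}\rangle=\sum_jf_{a,j}z_j(\xi_{a,j}+b_{a,j}),\qquad\sum_jf_{a,j}z_j^2=\|v_{a,i}\|^2_{V_a^\dagger}.$$

The sum involving $\xi_{a,j}$ has variance proxy $2\|v_{a,i}\|^2_{V_a^\dagger}$. Its absolute value exceeds $4\sqrt{\log T}\,\|v_{a,i}\|_{V_a^\dagger}$ with probability at most $2T^{-4}$. By Cauchy–Schwarz, the sum involving $b_{a,j}$ has absolute value at most
$$3T^{-3}\sqrt{MT}\,\|v_{a,i}\|_{V_a^\dagger}\le\|v_{a,i}\|_{V_a^\dagger}.$$
Finally, $|\langle\theta_a,v_{a,i}\rangle-r_{a,i}|\le T^{-3}$. These three bounds add up to $u_{a,i}$.

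There are at most $MKH\le T^2$ triples of agent, arm and phase. A union bound over the deviation and clipping events gives failure probability $O(T^{-2})$. ∎
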